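# From the Average Task to Every Interior Task: Infinite Task Learning with Gaussian and Half-Integer Matérn Kernels

Claude

*Autonomous unpublished manuscript*

## Abstract

Infinite Task Learning (ITL) fits a continuum of tasks by minimizing a loss averaged over a hyperparameter. The model is then used at one hyperparameter value, about which an average says nothing. We close this gap for ridge-regularized ITL with one real hyperparameter, a Gaussian or half-integer Matérn task kernel, and risks that are smoothly weighted sums of nonnegative convex functions. On every compact set of interior hyperparameters, the largest excess risk is at most a constant times the square root of the regularized average excess risk. The constant depends neither on the regularization weight nor on the dimension, and the exponent is optimal. Uniform consistency follows. So does the asymptotic quantile property at all levels in (0,1), for models with a bias and integrable, conditionally atomless responses. For this estimator, this answers a question of Brault et al. (2019). The analogous property holds for one-class SVMs with an added ridge term and atomless scores. We also construct a smooth universal task kernel for which the quantile property fails.

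## 1 INTRODUCTION

Many learning problems come in one-parameter families. Examples are (i) Quantile Regression (QR), indexed by the level, (ii) Cost-Sensitive Classification (CSC), indexed by the cost, and (iii) Density Level Set Estimation (DLSE) with one-class SVMs, indexed by the outlier fraction. The parameter owes its meaning to a *local property* of the solution. For instance, a prescribed fraction of the data falls below the fitted quantile (Takeuchi et al., 2006) or outside the fitted set (Schölkopf et al., 2001). The quantile property survives the joint learning of finitely many tasks (Sangnier et al., 2016).

Building on Takeuchi et al. (2013), Brault et al. (2019) proposed ITL, which learns the whole family in one vector-valued Reproducing Kernel Hilbert Space (RKHS). Their generalization bound concerns the integrated risk. They left open whether the local properties hold asymptotically at all hyperparameter values. The difficulty is that a single task has weight zero in the integral, so the minimizer might sacrifice it to serve the others.

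Earlier results do not settle this. Christmann and Steinwart (2008) prove consistency of kernel QR at one level. Belloni et al. (2019) obtain results uniform in the level, for separately fitted tasks and under density conditions. The closest work is Dong et al. (2025), who bound the worst-task error of a path learned from an averaged loss. They allow general hyperparameter sets. However, they require smooth, strongly convex tasks, and their bound contains a condition number that grows with the basis. The pinball and hinge losses are neither smooth nor strongly convex, and their optimal paths can be discontinuous.

For one hyperparameter and Gaussian or half-integer Matérn task kernels, our *contributions* are the following.

- We bound the excess risk of each interior task by the square root of the regularized average excess risk, for smoothly weighted sums of nonnegative convex risks. The exponent is optimal, and universality of the task kernel would not suffice.
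- We derive finite-sample bounds for QR, CSC and a ridge-regularized form of DLSE that are uniform on compact sets of interior tasks. The local properties follow under the conditions of Corollary 4.

Section 2 fixes the setting. Section 3 gives the deterministic result and its limits, and Section 4 its statistical consequences. Section 5 concludes. Full proofs are in the supplement.

## 2 FROM THE INTEGRATED RISK TO INDIVIDUAL TASKS

**Notations:** We write $\Theta=[-1,1]$, $\tau=(1+\theta)/2$ and $|x|_+=\max(x,0)$. Integrals are over $\Theta$ unless stated otherwise. $\mathcal U$ is a separable Hilbert space. The input kernel is measurable with $k_{\mathcal X}(x,x)\le1$, and its RKHS $\mathcal H_{\mathcal X}$ is separable.

### 2.1 Parameterized Tasks

Task $\theta$ asks to minimize over $u\in\mathcal U$ a finite sum
$$R_\theta(u)=\sum\nolimits_j\alpha_j(\theta)\Phi_j(u).$$

**Assumption A.** Each $\Phi_j:\mathcal U\to[0,\infty)$ is convex and Lipschitz on bounded sets. Each $\alpha_j$ belongs to $C^2(\Theta)$, and $\alpha_j(\theta)\ge c(1-\theta^2)$ for some $c>0$.

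The excess risk of $u$ on task $\theta$ and the scale of the problem are
$$e_\theta(u)=R_\theta(u)-\inf_{\mathcal U}R_\theta,\qquad M=\sum\nolimits_j\Phi_j(0).$$
The following examples satisfy Assumption A, as do their empirical versions.

**Quantile Regression:** Let $\mathbb E|Y|<\infty$, $\mathcal U=\mathcal H_{\mathcal X}$ and $\alpha=(\tau,1-\tau)$, with
$$\Phi_1(u)=\mathbb E|Y-u(X)|_+,\qquad \Phi_2(u)=\mathbb E|u(X)-Y|_+.$$

**Cost-Sensitive Classification:** With the same $\mathcal U$ and $\alpha$, let
$$\Phi_1(u)=\mathbb E\big[\mathbb 1_{Y=1}|1-u(X)|_+\big],\qquad \Phi_2(u)=\mathbb E\big[\mathbb 1_{Y=-1}|1+u(X)|_+\big].$$

**Density Level Set Estimation:** Fix $\nu_0\in(0,1)$ and put $\nu=\nu_0+(1-\nu_0)\tau$. For $u=(f,b)\in\mathcal H_{\mathcal X}\times\mathbb R$, let $\alpha=(1/\nu-1,\,1)$ and
$$\Phi_1(u)=\mathbb E|b-f(X)|_+,\qquad \Phi_2(u)=\Phi_1(u)-b+\tfrac12\|f\|^2+\tfrac12.$$
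Then $\Phi_2\ge\frac12(\|f\|-1)^2\geq0$, and $R_\theta-\frac12$ is the one-class SVM objective.

### 2.2 Hypothesis Class

Let $k_\Theta$ be a kernel on $\Theta$ with RKHS $\mathcal H_\Theta$. The elements of $\mathcal H=\mathcal H_\Theta\otimes\mathcal U$ are paths $h:\Theta\to\mathcal U$. For $\lambda>0$, ITL returns the minimizer $h^*$ of
$$J(h)=\int R_\theta(h(\theta))\,d\theta+\frac\lambda2\|h\|^2 .$$
Its regularized average excess risk is
$$A(\lambda)=\int e_\theta(h^*(\theta))\,d\theta+\frac\lambda2\|h^*\|^2 .$$

**Assumption B.** The kernel $k_\Theta$ is either Gaussian, $k_\Theta(\theta,\theta')=e^{-\beta(\theta-\theta')^2/2}$ with $\beta>0$, or Matérn of smoothness $r-\frac12$ for an integer $r\ge1$. The case $r=1$ is the Laplace kernel.

## 3 SOLVING EVERY INTERIOR TASK IN RKHSs

**Proposition 1 (Square-root law).** *Under Assumptions A and B, let $I\subset(-1,1)$ be a compact interval. There is a constant $C$, depending only on $k_\Theta$, $(\alpha_j)$ and $I$, such that for all $\lambda>0$*
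$$\sup_{\theta\in I}e_\theta(h^*(\theta))\le C\sqrt{M\,A(\lambda)} .$$
*Moreover, $A(\lambda)\to0$ as $\lambda\to0$.*

*Sketch of proof.* We construct a diffusion on $\Theta$ that does not increase the RKHS norm. Averaging $h^*$ along it at scale $\sigma$ costs $O(M\sigma^2)$ in risk and gains a Jensen gap. By optimality this gap is $O(M\sigma^2)$, so the risk is nearly affine on nearby values of $h^*$. Next, we test the optimality condition with a bump in $\theta$ multiplied by a wavelet coefficient of $h^*$. This shows that the risk is nearly constant on those values. The errors are summable over dyadic scales.

**Proposition 2 (Limits).** *Consider QR without covariates, so that $\mathcal U=\mathbb R$.*

*(i) Let $Y$ be uniform on $\{-1,1\}$. For each kernel in Assumption B there are $c>0$ and a sequence $\lambda\to0$ along which $\sup_{|\theta|\le1/2}e_\theta(h^*(\theta))\ge c\sqrt{A(\lambda)}$.*

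*(ii) Let $Y$ be uniform on $[-1,1]$. There are a $C^\infty$ kernel $k_\Theta$ whose RKHS is dense in $C(\Theta)$, and a sequence $\lambda\to0$, along which the learned median satisfies $\mathbb P(Y\le h^*(0))\ge5/8$.*

**Remarks:**

- The constant in Proposition 1 does not involve $\mathcal U$, $\lambda$ or the functions $\Phi_j$. The individual tasks need not even have minimizers.
- Arguing through the modulus of continuity of $h^*$ would introduce a factor that diverges as $\lambda\to0$. Consistency would then require a rate for $A(\lambda)$, hence assumptions on the distribution.
- Taking $\alpha=(\tau,1-\tau)$ covers weighted-sum trade-offs between two nonnegative convex objectives, including Tikhonov and Lasso paths.
- The proof adapts the difference-quotient method (Nirenberg, 1955) and dyadic summation (Campanato, 1963) from elliptic regularity. Its test functions are localized polynomial kernels of a standard type (Petrushev and Xu, 2005). A related second-order effect underlies the $\varepsilon^{-1/2}$ grids of Giesen et al. (2012).

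## 4 EXCESS RISK BOUNDS

Consider one of the three examples, with $n$ i.i.d. observations. Hats denote empirical versions. Let $\mu_m$ be a positive measure of mass 2 on $m$ fixed anchors, or Lebesgue measure itself. Let $d_m=\sup_B|\mu_m(B)-|B||$, where $B$ ranges over the intervals of $\Theta$. Equally weighted Sobol anchors give $d_m=O(\log m/m)$. The estimator $\hat h$ minimizes
$$\hat J_m(h)=\int\hat R_\theta(h(\theta))\,d\mu_m(\theta)+\frac\lambda2\|h\|^2 .$$

For QR and CSC, this is the estimator in the generalization bound of Brault et al., which has a ridge penalty and no shape penalty. For DLSE, they apply the ridge penalty only to $b$. Their objective then sees $f$ only at the anchors and does not determine it elsewhere, so we penalize $f$ as well.

Put $\omega=1/3$ for the Laplace kernel and $\omega=1/2$ otherwise. Put
$$\Lambda=\begin{cases}\log^6(e/\lambda)&\text{for QR with Gaussian }k_\Theta,\\ \lambda^{-1/2}&\text{for QR with Matérn }k_\Theta\text{, and for CSC},\\ \lambda^{-1}&\text{for DLSE}.\end{cases}$$

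**Proposition 3 (Uniform excess risk).** *Under Assumption B there is $c_0\in(0,1)$, depending only on $k_\Theta$, with the following property. Let $1/n\le\lambda\le1$ and $\Lambda d_m^\omega\le c_0$. For every compact interval $I\subset(-1,1)$ and $\delta\in(0,1)$, with probability at least $1-\delta$,*
$$\sup_{\theta\in I}e_\theta(\hat h(\theta))\le C\Big(\sqrt{A(\lambda)}+\frac1{\sqrt{\lambda n}}+\Lambda d_m^\omega\Big),$$
*where $C$ depends only on $k_\Theta$, $(\alpha_j)$, $I$, $M$ and $\delta$.*

**Corollary 4 (Local properties).** *Under Assumption B, let $\lambda\to0$, $\lambda n\to\infty$ and $\Lambda d_m^\omega\to0$. Let $I\subset(-1,1)$ be compact. The following limits hold in probability, where $\mathbb P$ and $\mathbb E$ refer to a new observation.*

*(i) QR. Suppose that the conditional laws of $Y$ given $X$ are atomless, and that the $L^1(\mathbb P_X)$-closure of $\mathcal H_{\mathcal X}$ contains the constants. Then*
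$$\sup_{\theta\in I}\big|\mathbb P\big(Y\le\hat h(\theta)(X)\big)-\tau\big|\to0 .$$
*If moreover $\mathcal H_{\mathcal X}$ is dense in $L^1(\mathbb P_X)$, then $\sup_{\theta\in I}\mathbb E\big|\mathbb P(Y\le\hat h(\theta)(X)\mid X)-\tau\big|\to0$.*

*(ii) CSC. If $\mathcal H_{\mathcal X}$ is dense in $L^1(\mathbb P_X)$, the cost-weighted error of $\operatorname{sign}\hat h(\theta)$ tends to its Bayes value, uniformly on $I$.*

*(iii) DLSE. Fix $\theta\in(-1,1)$, let $(f_\theta,b_\theta)$ minimize $R_\theta$, and write $\hat h(\theta)=(\hat f,\hat b)$. If $f_\theta(X)$ is atomless, then $\mathbb P(\hat f(X)<\hat b)\to\nu$.*

The first claim in (i) allows a misspecified input model. Adding a constant to $k_{\mathcal X}$, which amounts to a bias term, satisfies its closure condition.

**$(n,m)$ trade-off:** The term $1/\sqrt{\lambda n}$ is the one that Brault et al. obtain for the integrated risk. For QR with a Gaussian task kernel, Corollary 4 covers their regime $m=\sqrt n$, $1/n\ll\lambda\ll1$. In that case $m=\lceil\log^{13}n\rceil$ Sobol anchors already suffice. In the other cases our sufficient condition asks for more anchors than theirs, and we do not claim that it is sharp.

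## 5 CONCLUSION

For the convex families and kernels studied here, ridge-regularized ITL cannot sacrifice an interior task. The worst excess risk obeys a sharp square-root law, and the local properties hold asymptotically under the conditions of Corollary 4. We have not treated the endpoints of $\Theta$, shape penalties or other radial kernels. Several hyperparameters would need a new idea, because the dyadic errors in our argument stop being summable in dimension two.

## References

- Bartlett, P. and Mendelson, S. (2002). Rademacher and Gaussian complexities: risk bounds and structural results. *JMLR*.
- Belloni, A., Chernozhukov, V., Chetverikov, D. and Fernández-Val, I. (2019). Conditional quantile processes based on series or many regressors. *J. Econometrics*.
- Bousquet, O. and Elisseeff, A. (2002). Stability and generalization. *JMLR*.
- Brault, R., Lambert, A., Szabó, Z., Sangnier, M. and d'Alché-Buc, F. (2019). Infinite task learning in RKHSs. *AISTATS*. arXiv:1805.08809.
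- Campanato, S. (1963). Proprietà di hölderianità di alcune classi di funzioni. *Ann. Scuola Norm. Sup. Pisa*.
- Cheeger, J. and Yau, S.-T. (1981). A lower bound for the heat kernel. *Comm. Pure Appl. Math.*
- Christmann, A. and Steinwart, I. (2008). Consistency of kernel-based quantile regression. *Appl. Stoch. Models Bus. Ind.*
- Clarke, F. (1983). *Optimization and Nonsmooth Analysis*. Wiley.
- Dong, Q., Grigas, P. and Gupta, V. (2025). Beyond discretization: learning the optimal solution path. *AISTATS*. arXiv:2410.14885.
- Giesen, J., Müller, J., Laue, S. and Swiercy, S. (2012). Approximating concavely parameterized optimization problems. *NIPS*.
- Nirenberg, L. (1955). Remarks on strongly elliptic partial differential equations. *Comm. Pure Appl. Math.*
- Petrushev, P. and Xu, Y. (2005). Localized polynomial frames on the interval with Jacobi weights. *J. Fourier Anal. Appl.*
- Sangnier, M., Fercoq, O. and d'Alché-Buc, F. (2016). Joint quantile regression in vector-valued RKHSs. *NIPS*.
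- Schölkopf, B., Platt, J., Shawe-Taylor, J., Smola, A. and Williamson, R. (2001). Estimating the support of a high-dimensional distribution. *Neural Computation*.
- Steinwart, I., Hush, D. and Scovel, C. (2006). An explicit description of the reproducing kernel Hilbert spaces of Gaussian RBF kernels. *IEEE Trans. Inf. Theory*.
- Takeuchi, I., Le, Q., Sears, T. and Smola, A. (2006). Nonparametric quantile estimation. *JMLR*.
- Takeuchi, I., Hongo, T., Sugiyama, M. and Nakajima, S. (2013). Parametric task learning. *NIPS*.

# SUPPLEMENTARY MATERIAL

Let $2\rho$ be the distance from $I$ to $\{-1,1\}$, let $I'=I+[-\rho,\rho]$, and let $a(\theta)=1-\theta^2$. In S.1 and S.2, constants depend only on $k_\Theta$, $(\alpha_j)$ and $I$.

## S.1 A Diffusion That Contracts the RKHS

We first recall the structure of $\mathcal H_\Theta$.

**Gaussian kernel.** Put $\gamma(\theta)=e^{-\beta\theta^2/2}$. The functions $\gamma E_\ell$, where $E_\ell=\beta^{\ell/2}\theta^\ell/\sqrt{\ell!}$, form an orthonormal basis (Steinwart et al., 2006). A polynomial $p$ of degree at most $\ell$, with $\ell\ge1$, has coefficients bounded by $C^\ell\|p\|_\infty$. Hence
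$$\|\gamma p\|\le C^\ell\sqrt{\ell!}\,\|p\|_\infty.\tag{1}$$
The reproducing property gives $\|h^{(\ell)}(\theta)\|\le(2\beta)^{\ell/2}\sqrt{\ell!}\,\|h\|$. So the Taylor polynomial $p_\ell$ of degree $\ell$ of $h\in\mathcal H$ at $0$ satisfies
$$\|h-p_\ell\|_{C^1(\Theta)}\le C^\ell\|h\|/\sqrt{\ell!}.\tag{2}$$

**Matérn kernel.** Put $\gamma=1$. The spectral density is proportional to $(1+c\xi^2)^{-r}$, so the squared norm on $\mathbb R$ is $\sum_{i\le r}c_i\int_{\mathbb R}(f^{(i)})^2$ with all $c_i>0$. Minimizing over extensions from $\Theta$ gives
$$\|f\|^2=\sum_{i=0}^rc_i\int(f^{(i)})^2+B(f,f),\tag{3}$$
where $B$ is a nonnegative quadratic form in the values $f^{(i)}(\pm1)$, $i<r$. This norm is equivalent to that of the Sobolev space $H^r(\Theta)$. For $h\in\mathcal H$ let $W(h)=\int_{I'}\|h^{(r+1)}\|^2$, which is infinite if the derivative is not in $L^2$. The functional $W$ is lower semicontinuous.

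In both cases, the functions $\gamma p$ with $p$ polynomial are dense in $\mathcal H_\Theta$.

**Lemma 5.** *There are operators $T_tf(\theta)=\int T_t(\theta,\theta')f(\theta')d\theta'$ with nonnegative kernels such that, for $0<t\le4$:*

*(a) $1-Ct\le T_t1\le1$.*

*(b) $\int\alpha_jT_tf\le(1+Ct)\int\alpha_jf$ for all continuous $f\ge0$.*

*(c) $T_t(\theta,\theta')\ge c/\sqrt t$ whenever $\theta'\in I'$ and $|\theta-\theta'|\le\sqrt t$.*

*(d) $\|T_th\|\le\|h\|$ for $h\in\mathcal H$. In the Matérn case, also $W(h)\le C\liminf_{t\to0}(\|h\|^2-\|T_th\|^2)/t$.*

*Proof.* The Laplacian of the sphere $S^4$ acts on functions of the first coordinate as $Gf=af''-4\theta f'$. Let $P_t=e^{tG}$ be its Markov semigroup. It preserves the polynomials of degree at most $\ell$, for every $\ell$. For a large constant $\kappa$, set
$$T_tf=e^{-\kappa t}\,\gamma\,P_t(f/\gamma).$$

(a) This follows from $|P_t(1/\gamma)-1/\gamma|\le t\|G(1/\gamma)\|_\infty$, once $\kappa$ is large.

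(b) Put $w=\alpha_j\gamma$, so that $a|w''|\le Cw$ by Assumption A. For a polynomial $p\ge0$, integration by parts gives
$$\int w\,Gp=\int(aw''+2w)p-2(wp)(1)-2(wp)(-1)\le C\int wp .$$
Grönwall's lemma yields $\int wP_tp\le e^{Ct}\int wp$. Now approximate $f/\gamma$ uniformly by nonnegative polynomials.

(c) On a complete 4-manifold of nonnegative Ricci curvature, the heat kernel is at least $(4\pi t)^{-2}e^{-\mathrm{dist}^2/4t}$ (Cheeger and Yau, 1981). Write the points of $S^4$ as $(\theta,\sqrt{a(\theta)}z)$ with $z\in S^3$. The volume element is $a(\theta)\,d\theta\,dz$.

For $\theta'\in I'$ we have $|\arccos\theta-\arccos\theta'|\le C|\theta-\theta'|$. The points $z'$ within angle $\sqrt t$ of $z$ have measure at least $ct^{3/2}$, and for them the distance on $S^4$ is at most $C\sqrt t$. The density of $P_t$ is therefore at least $ct^{-2}t^{3/2}$, and so is that of $T_t$.

(d) *Gaussian case.* We have $GE_\ell=\beta\sqrt{\ell(\ell-1)}E_{\ell-2}-\ell(\ell+3)E_\ell$. For a polynomial $p=\sum x_\ell E_\ell$ and $\kappa$ large, it follows that
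$$\langle\gamma p,\gamma Gp\rangle\le\sum\nolimits_\ell\big(\beta(\ell+1)-\ell(\ell+3)\big)x_\ell^2\le\kappa\|\gamma p\|^2 .$$

*Matérn case.* With $z=p^{(i)}$ we have $(Gp)^{(i)}=az''-(4+2i)\theta z'-i(i+3)z$. Integration by parts gives
$$\int z\,(Gp)^{(i)}\le-\int a(z')^2-(1+i)\big(z(1)^2+z(-1)^2\big)+\int z^2 .$$
Since $a(\pm1)=0$, the boundary form satisfies
$$B(p,Gp)\le C\|p\|\big(\|p\|+|p^{(r)}(1)|+|p^{(r)}(-1)|\big).$$
By Young's inequality, the negative boundary term for $i=r$ absorbs the values $p^{(r)}(\pm1)$. Thus $\langle p,Gp\rangle\le\kappa\|p\|^2-cW(p)$ for $\kappa$ large.

Differentiating $\|T_tf\|^2$ shows in both cases that $T_t$ is a contraction on the functions $\gamma p$. By density, and coordinatewise in $\mathcal U$, it is a strongly continuous contraction semigroup on $\mathcal H$. In the Matérn case, lower semicontinuity and Fatou's lemma give
$$\|h\|^2-\|T_th\|^2\ge c\int_0^tW(T_sh)\,ds\qquad(h\in\mathcal H).$$
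It remains to use $W(h)\le\liminf_{s\to0}W(T_sh)$. ∎

## S.2 A Mean Value Inequality

Consider convex integrands on a separable Banach space that are uniformly Lipschitz near a point. The subdifferential of their integral at that point consists of the integrals of measurable subgradients (Clarke, 1983, Theorem 2.7.2). Optimality of $h^*$ therefore gives a bounded measurable $g$, with $g(\theta)\in\partial R_\theta(h^*(\theta))$ almost everywhere, such that
$$\int\langle g(\theta),v(\theta)\rangle\,d\theta=-\lambda\langle h^*,v\rangle\qquad(v\in\mathcal H).\tag{4}$$
Define the Bregman divergence
$$D_\theta(u)=R_\theta(u)-R_\theta(h^*(\theta))-\langle g(\theta),u-h^*(\theta)\rangle\ge0 .$$
By (4), for every $v\in\mathcal H$,
$$J(v)-J(h^*)=\int D_\theta(v(\theta))\,d\theta+\frac\lambda2\|v-h^*\|^2.\tag{5}$$

Throughout this section, $h\in\mathcal H$ is arbitrary and $\eta=J(h)-J(h^*)$. From $J(h^*)\le J(0)\le CM$ and (5), we get
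$$\lambda\|h^*\|^2\le CM,\qquad J(h)\le CM+\eta,\qquad\lambda\|h-h^*\|^2\le2\eta.$$

**Lemma 6.** *For every $\sigma>0$,*
$$\iint_{\theta'\in I',\ |\theta-\theta'|\le\sigma}D_\theta(h(\theta'))\,d\theta'd\theta\le C\sigma(M\sigma^2+\eta).$$
*In the Matérn case, $\lambda W(h^*)\le CM$.*

*Proof.* Let $\pi_\theta$ be the image of $T_t(\theta,\theta')d\theta'$ under $h$, completed to a probability measure on $\mathcal U$ by an atom at $0$. Its mean is $T_th(\theta)$. Since $R_\theta-D_\theta$ is affine, (5) with $v=T_th$ gives
$$\iint(R_\theta-D_\theta)\,d\pi_\theta\,d\theta+\frac\lambda2\|T_th\|^2\ge J(h^*).$$
By Lemma 5(a), and by Lemma 5(b) applied to each $\Phi_j\circ h$,
$$\iint R_\theta\,d\pi_\theta\,d\theta\le(1+Ct)\int R_\theta(h(\theta))\,d\theta+CMt .$$
Combining the two inequalities, for $t\le4$,
$$\iint D_\theta\,d\pi_\theta\,d\theta+\frac\lambda2\big(\|h\|^2-\|T_th\|^2\big)\le C(Mt+\eta).$$
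Both terms on the left are nonnegative. The first claim follows from Lemma 5(c) with $t=\min(\sigma,2)^2$. The second follows from Lemma 5(d) with $h=h^*$. ∎

Fix $\theta_0\in I$. Call $N$ a *scale* if it is a power of two with $N\ge2$, and with $N\geq r$ in the Matérn case.

**Lemma 7.** *For each scale $N$ there are functions $w_N$ and $\varphi_N$ as follows.*

*(a) $w_N$ is supported in $I'$, and $\int w_Np=p(\theta_0)$ for all polynomials $p$ of degree at most $N$. For every $L$, $|w_N(\theta)|\le C_LN(1+N|\theta-\theta_0|)^{-L}$.*

*(b) $\varphi_N\in\mathcal H_\Theta$, $0\le\varphi_N(\theta)\le CN(1+N|\theta-\theta_0|)^{-6}$, and $|\int\varphi_N\alpha_j-\alpha_j(\theta_0)|\le CN^{-2}$.*

*(c) In the Gaussian case, $\|\varphi_N\|\le C^N\sqrt{(N/2)!}$. In the Matérn case, $\varphi_N$ is supported in $I'$ and $\int|\varphi_N^{(i)}|\le CN^i$ for $i\le r$.*

*Proof.* (a) Let $\chi$ be smooth, even, compactly supported and equal to 1 on $[-2,2]$. Put $V(t)=\frac1{2\pi}\sum_{\ell\in\mathbb Z}\chi(\ell/N)e^{\mathrm i\ell t}$. Poisson summation gives $|V(t)|\le C_LN(1+N\operatorname{dist}(t,2\pi\mathbb Z))^{-L}$. Define
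$$w_N(\theta_0+\rho\sin t)=\big(V(t)-V(\pi-t)\big)/\rho\qquad(|t|\le\pi/2),$$
and $w_N=0$ elsewhere. The decay bound follows. The trigonometric polynomial $q(t)=p(\theta_0+\rho\sin t)\cos t$ has degree at most $N+1$ and satisfies $q(\pi-t)=-q(t)$. Hence
$$\int w_Np=\int_{-\pi/2}^{3\pi/2}Vq=q(0)=p(\theta_0).$$

(b), (c) In the Matérn case, rescale a fixed smooth, even, nonnegative bump to have integral one and support $[\theta_0-\rho/N,\theta_0+\rho/N]$.

In the Gaussian case, let $\ell$ be the largest odd integer not exceeding $1+N/12$, and put
$$S_N(x)=\frac{\sin(\ell\arcsin x)}{\ell x}.\tag{6}$$
This is an even polynomial of degree $\ell-1$. It satisfies $|S_N(x)|\le\min(1,1/(\ell|x|))$ on $\Theta$, and $S_N(x)\ge\frac12$ for $|x|\le c/\ell$. Let $\varphi_N$ be $\gamma(\theta)S_N((\theta-\theta_0)/2)^6$, normalized to have integral one. The normalizing factor is of order $N$, and $\varphi_N/\gamma$ has degree at most $N/2$. This gives the decay bound, and (1) gives the norm bound.

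In both cases, the first and second moments of $\varphi_N$ about $\theta_0$ are $O(N^{-2})$. For the first moment, use symmetry on $[\theta_0-\rho,\theta_0+\rho]$ together with $\gamma(\theta)=\gamma(\theta_0)+O(|\theta-\theta_0|)$. Taylor's formula for $\alpha_j$ finishes the proof. ∎

**Lemma 8 (Mean value inequality).** *Put $F(\theta)=R_{\theta_0}(h(\theta))$. For scales $N_0\le N_1$,*
$$\Big|\int(w_{N_1}-w_{N_0})F\Big|\le C\Big(\frac M{N_0}+N_0\,\lambda\|h^*\|^2+N_1\eta\Big).$$

*Proof.* For a scale $N$, let $\psi_N=w_{2N}-w_N$ and $u_N=\int\psi_Nh\in\mathcal U$. The function $\psi_N$ annihilates polynomials of degree at most $N$. In particular $\int\psi_N=0$, so
$$\int\psi_N(\theta')\,(R_\theta-D_\theta)(h(\theta'))\,d\theta'=\langle g(\theta),u_N\rangle .$$
Multiply by $\varphi_N(\theta)$, integrate, and apply (4) with $v=\varphi_Nu_N$:
$$\iint\varphi_N(\theta)\psi_N(\theta')\,(R_\theta-D_\theta)(h(\theta'))\,d\theta'd\theta=-\lambda\langle h^*,\varphi_Nu_N\rangle.\tag{7}$$
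We estimate the three parts of (7).

*Risk term.* By Lemma 7(b), it differs from $\int\psi_NF$ by at most
$$CN^{-2}\|\psi_N\|_\infty\sum\nolimits_j\int_{I'}\Phi_j(h(\theta'))\,d\theta'\le C(M+\eta)/N,$$
because the $\alpha_j$ are bounded below on $I'$.

*Bregman term.* We have $|\varphi_N(\theta)\psi_N(\theta')|\le CN^2(1+N|\theta-\theta'|)^{-6}$. Lemma 6 with $\sigma=2^i/N$ bounds this term by
$$CN^2\sum_{i\ge0}2^{-6i}\Big(\frac{M8^i}{N^3}+\frac{\eta2^i}N\Big)\le C\Big(\frac MN+N\eta\Big).$$

*Regularization term.* Put $K_N=\lambda|\langle h^*,\varphi_Nu_N\rangle|$.

In the Gaussian case, (2) gives $\|u_N\|\le C^N\|h\|/\sqrt{N!}$. Therefore
$$K_N\le\lambda\|h^*\|\|h\|\,C^N\sqrt{(N/2)!/N!}\le C(M+\eta)/N .$$

In the Matérn case, let $Z=\max_{i\le r}\sup_{I'}\|h^{*(i)}\|$. The inequality $\sup\|z\|^2\le C\|z\|_{L^2}\|z\|_{H^1}$ on $I'$, together with $\lambda W(h^*)\le CM$, gives
$$\lambda Z^2\le C\sqrt{M\lambda\|h^*\|^2}\le C\big(M/N_0+N_0\lambda\|h^*\|^2\big).\tag{8}$$
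By (3) and Lemma 7(c), $K_N\le C\lambda N^rZ\|u_N\|$. Expand $h^*$ at $\theta_0$ to degree $r$, and $h-h^*$ to degree $r-1$. On $I'$, the two remainders are at most
$$C|\theta-\theta_0|^{r+1/2}\sqrt{M/\lambda}\qquad\text{and}\qquad C|\theta-\theta_0|^{r-1/2}\sqrt{\eta/\lambda}.$$
Integrating them against $|\psi_N|$ bounds $\|u_N\|$ and yields $K_N\le C\sqrt\lambda Z(\sqrt{M/N}+\sqrt{N\eta})$. Summing over the scales $N_0\le N<N_1$,
$$\sum K_N\le C\big(\lambda Z^2+M/N_0+N_1\eta\big).$$

For both kernels, (7) gives $|\int\psi_NF|\le C(M/N+N\eta)+K_N$. Sum this over the scales $N_0\le N<N_1$, and use (8) in the Matérn case. ∎

**Proof of Proposition 1.** For $\theta,\theta'\in I'$ we have $\alpha_j(\theta')\le(1+C|\theta-\theta'|)\alpha_j(\theta)$. The same comparison then holds for the risks and for their infima, which are at most $CM$. Hence
$$e_{\theta'}(u)\le Ce_\theta(u)+CM|\theta-\theta'|\qquad(u\in\mathcal U).\tag{9}$$
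With Lemma 7(a), this gives for every $h\in\mathcal H$
$$\int|w_N(\theta)|\,e_{\theta_0}(h(\theta))\,d\theta\le CN\int e_\theta(h(\theta))\,d\theta+CM/N.\tag{10}$$

Apply Lemma 8 to $h=h^*$, for which $\eta=0$. Since $F$ is continuous, $\int w_{N_1}F\to F(\theta_0)$ as $N_1\to\infty$. Using $\int w_{N_0}=1$ and (10), we obtain
$$e_{\theta_0}(h^*(\theta_0))\le C\big(N_0A(\lambda)+M/N_0\big).$$
As $A(\lambda)\le CM$, there is a scale $N_0$ of order $\sqrt{M/A(\lambda)}$. If $A(\lambda)=0$, let $N_0\to\infty$ instead. This proves the bound.

For the last claim, cut a compact interval that covers most of $(-1,1)$ into short pieces. On each piece take a near-minimizer of one of its tasks, and take $0$ outside the interval. By (9) and $e_\theta(0)\le CM$, this step function has arbitrarily small integrated excess risk. Its values span a finite-dimensional space, so it is a bounded almost-everywhere limit of elements of $\mathcal H$. Dominated convergence gives $\inf_{h\in\mathcal H}\int e_\theta(h(\theta))d\theta=0$, and hence $A(\lambda)\to0$. ∎

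## S.3 Generalization and Local Properties

Let $\hat J$ be the empirical objective with Lebesgue measure in place of $\mu_m$. Let $\hat h^*$ be its minimizer, and let $\hat M=\sum_j\hat\Phi_j(0)$.

**Lemma 9.** *Under the conditions of Proposition 3, let $h\in\{\hat h,\hat h^*\}$ and $F_j=\hat\Phi_j\circ h$. Then $F_j$ is absolutely continuous, and*
$$\|F_j\|_\infty+\|F_j'\|\le C(1+\hat M)\Lambda.$$
*The norm of $F_j'$ is that of $L^2$ for the Laplace kernel, and that of $L^\infty$ otherwise.*

*Proof.* Comparison with $0$ gives $\|h\|\le C\sqrt{\hat M/\lambda}$. This bounds $\sup\|h(\theta)\|$ and the corresponding norm of $h'$. The function $\hat\Phi_j$ is $C$-Lipschitz for QR and CSC. For DLSE, it is $C(1+R)$-Lipschitz on the ball of radius $R$. This settles all cases except QR with the Gaussian kernel.

In that case let $z_i(\theta)=y_i-h(\theta)(x_i)$. By (2), there are polynomials $p_i$ of degree at most $\ell=\lceil C\log(e/\lambda)\rceil$ with $\|z_i-p_i\|_{C^1}\le\sqrt{\hat M}$. Markov's inequality $\|p_i'\|_\infty\le\ell^2\|p_i\|_\infty$ shows that $|p_i|\ge\|p_i\|_\infty/2$ on an interval of length $1/(2\ell^2)$.

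On the middle half of that interval, $\min(\tau,1-\tau)\ge1/(16\ell^2)$. If $c_0$ is small then $d_m\le1/(8\ell^2)$, so this half has mass at least $1/(8\ell^2)$ under both measures. Thus $\|p_i\|_\infty$ is at most $C\ell^4$ times the integrated pinball loss of the residual $p_i$, under either measure.

Average over $i$, and use that the objective minimized by $h$ has value at most $C\hat M$. This gives $\frac1n\sum_i\|p_i\|_\infty\le C\ell^4(1+\hat M)$. A second use of Markov's inequality proves the claim. ∎

**Proof of Proposition 3.** Constants may now also depend on $M$ and $\delta$.

*Quadrature.* Integration by parts gives $|\int f\,d\mu_m-\int f|\le d_m\int|f'|$. Apply this to the empirical risks along $\hat h$ and $\hat h^*$. Since $\hat J_m(\hat h)\le\hat J_m(\hat h^*)$, Lemma 9 yields
$$\eta:=\hat J(\hat h)-\hat J(\hat h^*)\le C(1+\hat M)\Lambda d_m .$$

*Integrated risk.* Replacing one observation changes $\hat J_m$ by a $C/n$-Lipschitz function of $h$. By strong convexity, $\hat h$ then moves by at most $C/(\lambda n)$. The data-dependent part of the exactly integrated loss is $C$-Lipschitz in $h$. The exchange argument of Bousquet and Elisseeff (2002) therefore gives $\mathbb E[J(\hat h)-\hat J(\hat h)]\le C/(\lambda n)$. Also $\mathbb E\hat J(\hat h)\le J(h^*)+\mathbb E\eta$. Setting $\varepsilon=A(\lambda)+1/(\lambda n)+\Lambda d_m$, we obtain
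$$\mathbb E\Big[\int e_\theta(\hat h(\theta))\,d\theta+\frac\lambda2\|\hat h\|^2\Big]\le C\varepsilon .$$

*Uniform deviations.* Symmetrization, contraction and the Rademacher bound for a Hilbert ball (Bartlett and Mendelson, 2002) give, for each fixed $R$,
$$\mathbb E\sup_{\|u\|\le R}\big|(\hat\Phi_j-\Phi_j)(u)-(\hat\Phi_j-\Phi_j)(0)\big|\le CR/\sqrt n .$$

By these moment bounds, the following hold together with probability at least $1-\delta$:

- $\hat M\le C$. Hence $\eta\le C\Lambda d_m$, and $\sup_\theta\|\hat h(\theta)\|\le R$ with $R=C/\sqrt\lambda$.
- $\int e_\theta(\hat h(\theta))d\theta+\lambda\|\hat h\|^2\le C\varepsilon$. Hence $\lambda\|\hat h^*\|^2\le2\lambda\|\hat h\|^2+4\eta\le C\varepsilon$.
- The suprema above are at most $C/\sqrt{\lambda n}$.

*Conclusion.* On this event, fix any $\theta_0\in I$ and apply Lemma 8 to the empirical problem with $h=\hat h$. By Lemma 9, $\hat F=\hat R_{\theta_0}\circ\hat h$ is $s$-Hölder with constant $C\Lambda$, where $s=\frac12$ for the Laplace kernel and $s=1$ otherwise. So $|\hat F(\theta_0)-\int w_{N_1}\hat F|\le C\Lambda N_1^{-s}$, and
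$$\hat F(\theta_0)-\int w_{N_0}\hat F\le C\big(N_0^{-1}+N_0\varepsilon+N_1\Lambda d_m+\Lambda N_1^{-s}\big).$$
Adding a constant to $\hat F$ leaves the left side unchanged, and $\int|w_{N_0}|\le C$. Replacing $\hat R_{\theta_0}$ by $R_{\theta_0}$ therefore costs at most $C/\sqrt{\lambda n}$. By (10),
$$e_{\theta_0}(\hat h(\theta_0))\le C\big(N_0^{-1}+N_0\varepsilon+N_1\Lambda d_m+\Lambda N_1^{-s}+(\lambda n)^{-1/2}\big).$$
Since $d_m\le\varepsilon\le C$, we can choose scales $N_0\le N_1$ of orders $\varepsilon^{-1/2}$ and $d_m^{-1/(1+s)}$. If $d_m=0$, let $N_1\to\infty$. The result follows because $\omega=s/(1+s)$ and $\sqrt{\Lambda d_m}\le\Lambda d_m^\omega$. ∎

**Proof of Corollary 4.** By Propositions 1 and 3, $\sup_Ie_\theta(\hat h(\theta))\to0$ in probability.

(i) Let $F_x$ be the conditional distribution function of $Y$, and put $Q(s)=\mathbb E\sup_y[F_X(y+s)-F_X(y)]$. The laws are atomless, so $Q(s)\to0$ as $s\to0$. The conditional pinball risk has derivative $F_x-\tau$, and $R_\theta$ is continuous on $L^1(\mathbb P_X)$. For $v$ in the closure of $\mathcal H_{\mathcal X}$ with $|v|\le1$, it follows that
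$$-e_\theta(u)\le R_\theta(u-sv)-R_\theta(u)\le-s\,\mathbb E\big[v(X)\big(F_X(u(X))-\tau\big)\big]+sQ(s).$$
The expectation is thus at most $e_\theta(u)/s+Q(s)$ for every $s>0$. Take $v=\pm1$ for the first claim, and $v(x)=\operatorname{sign}(F_x(u(x))-\tau)$ for the second.

(ii) Given $X$, put $p_+=\tau\,\mathbb P(Y=1\mid X)$ and $p_-=(1-\tau)\,\mathbb P(Y=-1\mid X)$. The conditional hinge risk has minimum $2\min(p_+,p_-)$, and a prediction of the wrong sign has risk at least $p_++p_-$. The difference $|p_+-p_-|$ is the excess classification cost of that prediction. By density, $\inf R_\theta$ is the unrestricted infimum. Hence $e_\theta$ bounds the excess classification cost.

(iii) Write $e=e_\theta(f,b)$. Comparing $(f,b)$ with $(f,b\pm s)$ gives
$$\mathbb P(f(X)\le b-s)\le\nu+e/s,\qquad\mathbb P(f(X)<b+s)\ge\nu-e/s .$$
Strong convexity in $f$ gives $\|f-f_\theta\|\le\sqrt{2e}$. Hence
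$$|\mathbb P(f(X)<b)-\nu|\le e/s+\sup_{y\in\mathbb R}\mathbb P\big(|f_\theta(X)-y|\le s+\sqrt{2e}\big).$$
Let $e\to0$, and then $s\to0$. ∎

## S.4 Lower Bounds

**Proof of Proposition 2(i).** Here $M=1$ and
$$2e_\theta(u)=|\theta|-\theta u+\big||u|-1\big|_+ .$$
Let $N$ run through the large powers of two. We first choose $\lambda_N\to0$ with $A(\lambda_N)\le CN^{-2}$.

For the Matérn kernel take $\lambda_N=N^{-2r-1}$. Let $\chi$ be smooth, bounded by 1 in absolute value, and equal to the sign function outside $[-1,1]$. The path $\chi(N\theta)$ has integrated excess risk $O(N^{-2})$ and squared norm $O(N^{2r-1})$, as required.

For the Gaussian kernel take $\lambda_N=1/N!$. With $S_N$ from (6), let $p(\theta)=\int_0^\theta S_N^6\big/\int_0^1S_N^6$. Then $|p|\le1$ and $|p-\operatorname{sign}|\le C(1+N|\theta|)^{-5}$. Let $q$ be the Taylor polynomial of degree $N/4$ of $1/\gamma$, so that $1-CN^{-2}\le\gamma q\le1$. The path $\gamma qp$ has integrated excess risk $O(N^{-2})$. By (1), its squared norm is at most $C^N(3N/4+1)!$, which is $O(N!/N^2)$.

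In both cases, Proposition 1 shows that $|h^*|\le C$ on $[-\frac12,\frac12]$. We claim that for some fixed $y\in(0,1)$ and all large $N$,
$$|h^*(y/N)-h^*(-y/N)|\le1 .$$
In the Matérn case, $\|h^*\|^2\le2A(\lambda_N)/\lambda_N\le CN^{2r-1}$. The functions $h^*(\cdot/N)$ are then bounded in $H^r(\Theta)$, hence equicontinuous. In the Gaussian case, $\|h^*\|\le C\sqrt{N!}$. By (2), $h^*$ is within $o(1)$ of a polynomial of degree $2N$, and Bernstein's inequality on $[-\frac12,\frac12]$ bounds the difference by $Cy+o(1)$. This proves the claim.

Consequently $h^*(y/N)\le\frac12$ or $h^*(-y/N)\ge-\frac12$. The corresponding task has excess risk at least $y/(4N)\ge c\sqrt{A(\lambda_N)}$. ∎

**Proof of Proposition 2(ii).** For $|\theta|<1$, the unique minimizer of task $\theta$ is $q(\theta)=\theta$. Fix a dense sequence $(v_i)$ in $C(\Theta)$. Starting from $k_0=0$, we build smooth finite-rank kernels $k_i$ whose RKHSs $V_i$ do not contain $q$.

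Given $k_{i-1}$, choose a smooth $\tilde v\notin V_{i-1}+\mathbb Rq$ within $1/i$ of $v_i$. Put $V=V_{i-1}+\mathbb R\tilde v$, so that $q\notin V$. Next take a smooth bump $\zeta\notin V+\mathbb Rq$ with $0\le\zeta\le\zeta(0)=\frac12$. As the support of $\zeta$ shrinks, the convex functions
$$(v,t)\in V\times\mathbb R\ \longmapsto\ \int e_\theta\big(v(\theta)+t(q+\zeta)(\theta)\big)\,d\theta$$
converge locally uniformly to a convex function whose unique minimizer is $(0,1)$. In finite dimension, their minimizers therefore exist eventually and converge to $(0,1)$.

Fix $\zeta$ so narrow that every minimizer of the integrated risk over $V_i=V+\mathbb R(q+\zeta)$ exceeds $\frac13$ at $0$. Note that $q\notin V_i$. For some $s_i>0$, set
$$k_i=k_{i-1}+s_i\big(\tilde v\otimes\tilde v+(q+\zeta)\otimes(q+\zeta)\big).$$
As $\lambda\to0$, the ITL solution for $k_i$ tends to the minimizer of least norm. Choose $\lambda_i\le1/i$ for which that solution exceeds $\frac13$ at $0$.

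Let $k_\Theta=\lim k_i$, where the $s_i$ decrease fast enough for convergence in $C^\infty$. Its RKHS contains every $V_i$, so it is dense in $C(\Theta)$.

The solution for $k_\Theta$ at $\lambda_i$ splits as $h_1+h_2$, with additive squared norms, in the RKHSs of $k_i$ and $k_\Theta-k_i$. We have
$$\|h_2\|_\infty\le C\sqrt{\|k_\Theta-k_i\|_\infty/\lambda_i}.$$
The loss is Lipschitz, so $h_1$ minimizes the objective for $k_i$ up to $C\|h_2\|_\infty$. By strong convexity, $h_1+h_2$ tends uniformly to the solution for $k_i$ as $\|k_\Theta-k_i\|_\infty\to0$.

Each weight can be chosen after all earlier $\lambda_i$. Taking the weights small enough thus ensures $h^*(0)\ge\frac14$ at every $\lambda_i$, and then $\mathbb P(Y\le h^*(0))\ge\frac58$. ∎
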